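# Spectral learning of many excited states with polynomially many basis functions per eigenvalue in the semiclassical limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning composes a Hermite basis with a normalizing flow. I study how many basis functions it needs to compute all $K$ eigenvalues of $-\hbar^2\Delta+V$ on $\mathbb R^d$ below a fixed energy, with one flow shared by all states, as $\hbar\to0$ at fixed $d$. The potential is smooth and polynomially bounded, and the energy lies below its lower limit at infinity.

It is shown that a flow of $O(\log(1/\hbar))$ residual blocks and at most $(d\Lambda)^{C}K$ Hermite functions yield all $K$ eigenvalues to any prescribed power of $\hbar$. Here $C$ is an absolute constant and $\Lambda$ is an explicit condition number of the potential well. In contrast, for a Pöschl–Teller well with $\Lambda<5$, no fixed coordinate system and no flows of bounded depth make the mean error tend to zero with at most $(5/4)^dK/(2d)$ Hermite functions, for any polyad truncation. For this well in high dimensions, flows therefore reduce the number of basis functions per eigenvalue from exponential to polynomial in $d$, and logarithmic depth is necessary for it. The results count basis functions and blocks. They do not bound the cost of representing or training the blocks.

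## 1 Introduction

Spectra of hot or weakly bound molecules involve very many vibrational states. These states oscillate rapidly and depend on many coordinates. A variational calculation needs at least one basis function per state, so its efficiency is measured by the number of basis functions *per converged eigenvalue*. For standard bases this number can grow exponentially with the dimension.

One remedy is to adapt the coordinates, as in distorted plane waves [1, 2] and mapped Fourier grids [3]. Cranmer, Golkar and Pappadopulo [4] proposed modeling the change of coordinates by a normalizing flow. Saleh's thesis [5] developed this idea into *spectral learning*, which has since improved computed vibrational energies by several orders of magnitude [6].

The theory is less advanced. The thesis bounds the error for a given flow, and it asks whether flows can improve the scaling with the dimension and how the gain depends on their parameters. The recent analysis [7] obtains spectral convergence for one function of one variable by adapting its decay. Neither work determines what a single flow can do for a growing number of states. Bases localized in phase space have been designed to overcome exponential scaling [8, 9], on the strength of phase-space counting and numerical evidence. They select their functions cell by cell, a freedom that a change of coordinates does not offer.

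### This work

I consider smooth, polynomially bounded potentials and all eigenvalues below an energy at which the classically allowed region is bounded. The limit is $\hbar\to0$ at fixed dimension, so that the number of states and their frequencies tend to infinity. Two questions guide the analysis.

First, *can one flow, shared by all states, make the number of Hermite functions per eigenvalue polynomial in the dimension?* Theorem 3.1 shows that it can, at an accuracy of any power of $\hbar$. The bound is polynomial in $d$ and in a condition number of the well. No separability, symmetry or convexity is assumed.

Second, *how complex must such a flow be?* Theorem 4.1 shows that, below an explicit basis size, the mean eigenvalue error is bounded from below by a negative power of the distortion of the flow, up to a negligible term. For the well of Corollary 4.1 this size is exponential in $d$, and in high dimensions the depth in Theorem 3.1 has the optimal order in $\hbar$. To my knowledge, neither bound was known.

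The proofs borrow several ideas. Changing a derivative by fast oscillations comes from convex integration [10]. Goldstein, Grochulska and Hajłasz [11] prescribe the derivative of a diffeomorphism outside a set of small *measure*. Here the exceptional set must have small *capacity*, since this is what eigenvalues ignore [12], and the loss of volume must be polynomial in $d$. The use of spare directions is inspired by thick embeddings of networks [13]. Factorization into near-identity maps appears in [14], and counting sign changes along lines is a standard source of lower bounds [15].

## 2 Formal setting and notation

**Assumption 2.1.** *The potential $V\in C^\infty(\mathbb R^d)$ is real and polynomially bounded, and $\min V<E<\liminf_{|x|\to\infty}V(x)$.*

Set $H=-\hbar^2\Delta+V$ and $\Omega=\{V<E\}$. Let $E_1\le\dots\le E_K$ be the eigenvalues of $H$ not exceeding $E$, with real orthonormal eigenfunctions $\psi_j$. Let $\omega_d$ be the volume of the unit ball. Weyl's law, which follows from Dirichlet–Neumann bracketing [16, Section XIII.15], states that

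$$K=(1+o(1))\,(2\pi\hbar)^{-d}\,\omega_d\int (E-V)_+^{d/2}\,dx\qquad(\hbar\to0).\tag{2.1}$$

The duplication formula for the Gamma function gives

$$\frac{d!\,\omega_d^2}{(2\pi)^d}=\frac1\pi\int_0^\pi\sin^d s\,ds\in\Big[\frac1{\pi d},1\Big].\tag{2.2}$$

**Definition 2.1** (Condition number)**.** Set

$$\Lambda=\frac{\operatorname{diam}\{V\le E\}\cdot\max_{\{V\le E\}}|\nabla V|}{E-\min V}.$$

One always has $\Lambda\ge2$. A quantity is called *moderate* if it is at most $(d\Lambda)^{C}$ with an absolute constant $C$.

**Example 2.1.** [Typical wells] The isotropic harmonic oscillator has $\Lambda=4$. The chain of coupled double wells $V=\sum_i(x_i^2-1)^2+\sum_i(x_{i+1}-x_i)^2$ at $E=d$ has $\Lambda=O(d^{1/4})$.

Denote by $\gamma_\alpha$, $\alpha\in\mathbb N_{\ge0}^d$, the Hermite functions. For a $C^1$ diffeomorphism $h$ of $\mathbb R^d$ and a finite index set $\mathcal N$, put

$$U_hf=(f\circ h)\,|\det Dh|^{1/2},\qquad X(h,\mathcal N)=\operatorname{span}\{U_h\gamma_\alpha:\alpha\in\mathcal N\}.$$

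A *polyad set* has the form $\mathcal N=\{\alpha:\sum_i\alpha_i/N_i\le1\}$ with $N_i>0$. It is a *total-degree set* if all $N_i$ are equal.

The Ritz values $\tilde E_j\ge E_j$ are the min-max values of $H$ on the functions in $X(h,\mathcal N)$ for which

$$\|f\|_H^2=\|\nabla f\|^2+\int(1+|V|)|f|^2$$

is finite. Set $\tilde E_j=\infty$ if that space has dimension less than $j$.

**Definition 2.2** (Depth and distortion)**.** A *residual block* is a smooth map $x\mapsto x+f(x)$ with $\sup\|Df\|\le1/2$, cf. [17]. The class $\mathfrak H_T$ consists of the compositions of at most $T$ blocks. The *distortion* of a diffeomorphism is

$$L(h)=\sup_\Omega\|Dh\|\cdot\sup_\Omega\|(Dh)^{-1}\|.$$

Multiplying $h$ by a constant does not change $L(h)$, and $L(h)\le3^T$ for $h\in\mathfrak H_T$.

Unless declared absolute, constants may depend on $d$, $V$, $E$ and the prescribed order of accuracy, but never on $\hbar$. The symbol $O(\hbar^\infty)$ means $O(\hbar^M)$ for every $M$.

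## 3 Polynomial scaling *via* normalizing flows

**Theorem 3.1** (Polynomially many basis functions per eigenvalue)**.** *There is an absolute constant $C_0$ with the following property. Let $V,E$ satisfy Assumption 2.1 and let $M\ge1$. There are $\hbar_0,C_1>0$, depending on $d,V,E,M$, such that for every $0<\hbar<\hbar_0$ there exist a total-degree set $\mathcal N$ and a flow $h\in\mathfrak H_T$ with*

$$|\mathcal N|\le(d\Lambda)^{C_0}K,\qquad T\le C_1\log(1/\hbar),$$

*and*

$$0\le\tilde E_j-E_j\le\hbar^M\qquad\text{for all } j=1,\dots,K.$$

*Moreover, every $\psi_j$ with $j\le K$ lies within $\hbar^M$ of $X(h,\mathcal N)$ in the norm $\|\cdot\|_H$.*

> **Remark 3.1.** [On the idea of the proof] At each point, a total-degree basis resolves a ball of momenta, and a flow deforms this ball into an ellipsoid. The ellipsoid must contain the classically allowed ball of momenta. A constant mismatch along each axis wastes an exponential factor, so the flow should be almost conformal. I start from a map that only matches volumes and correct its derivative by fast shears. Each shear fails on an exceptional set. Three reserved coordinates confine all these sets to small cubes, which are then almost collapsed to points. Only the three reserved directions are oversampled by more than a factor $1+O(1/d)$, and this costs a polynomial factor.

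**Normalization.** Translating and dilating $x$, and multiplying $H$ by a constant, preserve $\Lambda$. These operations change $\hbar$ and the errors by constant factors and add boundedly many blocks. Hence I may assume in this section that

$$\operatorname{diam}\{V\le E\}=\tfrac13,\qquad\{V\le E\}\subset[\tfrac13,\tfrac23]^d,\qquad\int(E-V)_+^{d/2}=1.$$

With $e_0=E-\min V$, the function $(E-V)_+$ is $3\Lambda e_0$-Lipschitz. It is therefore at least $e_0/2$ on a ball of radius $1/(6\Lambda)$. Since $\omega_d^{1/d}\ge2/\sqrt d$, this gives $e_0\le18d\Lambda^2$. Thus the maximum and the Lipschitz constant of $(E-V)_+$ are at most the moderate number

$$\lambda=54\,d\Lambda^3.$$

Set $Q=[\frac14,\frac34]^d$.

### 3.1 Localization in phase space

The next two lemmas are standard in semiclassical analysis. Elementary proofs are given in the supplementary material.

**Lemma 3.1** (Oscillatory states)**.** *Let $W$ be smooth and bounded below, $H_W=-\hbar^2\Delta+W$, and $\mu_0\in\mathbb R$. Consider a family of functions $u=ae^{\mathrm i\varphi/\hbar}$, with $a$ smooth and supported in a fixed compact set, and $\varphi$ smooth and real. Suppose that, on $\operatorname{supp}a$, the derivatives of each order of $a$ and $\nabla\varphi$ are uniformly bounded, and $|\nabla\varphi|^2+W\le\mu_0-c$ for a fixed $c>0$. Then, for every integer $s\ge0$ and uniformly in the family,*

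$$\|H_W^s\,\mathbf 1_{(\mu_0,\infty)}(H_W)u\|=O(\hbar^\infty).$$

**Lemma 3.2** (Reduction to plane waves)**.** *Let $p>0$ be continuous with $p^2>E-V$. There are finitely many $\chi_\iota\in C_c^\infty(\operatorname{int}Q)$ such that, with $p_\iota=\min_{\operatorname{supp}\chi_\iota}p$,*

$$\psi_j=\sum_\iota\int_{|\xi|\le p_\iota}c_{j\iota}(\xi)\,\chi_\iota(x)e^{\mathrm i\xi\cdot x/\hbar}\,d\xi+O(\hbar^\infty),\qquad|c_{j\iota}|\le C\hbar^{-d},$$

*in the norm $\|\cdot\|_H$, uniformly in $j\le K$.*

### 3.2 Constructing the flow

The geometric part of the proof does not involve $\hbar$.

**Proposition 3.1.** *There exist a continuous $p>0$ with $p^2>E-V$, a number $\rho>0$ such that $\omega_d\rho^{2d}$ is moderate, a function $\zeta\in C_c^\infty(\mathbb R^d)$, and smooth diffeomorphisms $h_r$, $0<r\le r_0\le\frac12$, with inverses $g_r$, such that the following hold uniformly in $r$.*

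1. *The map $h_r$ is a composition of $O(\log(1/r))$ blocks, and $\|Dh_r\|\le Cr^{-2}$. The point $g_r(0)$ and the derivatives of $g_r$ of each positive order are bounded.*
2. *On $h_r(Q)$ one has $|q|\le\rho$, and the derivatives of each order of $|\det Dg_r|^{1/2}$ are bounded.*
3. *For $q\in h_r(Q)\cap\operatorname{supp}(1-\zeta)$ one has $p(g_r(q))\,\|Dg_r(q)\|\le\rho$.*
4. *$\|\zeta\circ h_r\|_{H^1}\le Cr$.*

For $d\le35$ one can take $h_r=\mathrm{id}$, $\zeta=0$, and $p=\rho=\sqrt{2\lambda}$. For the rest of this subsection let

$$d\ge36,\qquad n=d-3,\qquad k=d-6,\qquad x=(z,y)\in\mathbb R^3\times\mathbb R^n.$$

Then $\omega_d\le\omega_k\le1$. Four lemmas are needed. The first three are proved in the supplementary material.

**Lemma 3.3** (Matching volumes)**.** *There are a smooth function $p=p(y)\ge1$ with $p(y)^2>E-V(z,y)$ and moderate supremum, and moderate numbers $\mathcal V,A_*\ge1$, with the following property. For $0<\ell\le1$ set*

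$$R=\Big(\frac{2\mathcal V}{\omega_k\ell^3}\Big)^{1/k}\ge1.$$

*Then there is a smooth embedding $F:[0,1]^n\to[0,\ell]^3\times\{s\in\mathbb R^k:|s|\le R\}$ with*

$$\det DF\ge p^n,\qquad\max\{R,\ \sup\|DF\|\}\le L_0:=A_*\ell^{-1/10}.$$

**Lemma 3.4** (Matching shapes)**.** *Let $A_0$ be a smooth field of $n\times n$ matrices on $[0,1]^n$ with $\det A_0\ge1$ and $\|A_0\|\le L_0$. Set $J=2n^2$. There are indices $i_1,\dots,i_J$ and smooth vector fields $a_j$ with $a_j\cdot e_{i_j}=0$ such that the matrices*

$$A_j=A_{j-1}(\mathrm{Id}+a_je_{i_j}^T)$$

*satisfy $|A_{j-1}a_j|\le32L_0^5$, and $A_J$ is $(\det A_0)^{1/n}$ times an orthogonal matrix.*

**Lemma 3.5** (Coiling a strip)**.** *For $0<\ell\le Z$ there is a smooth embedding $\mathrm{sp}$ of $[0,Z]\times[0,\ell]$ into the centered disc of radius $6\sqrt{Z\ell}$ whose derivative does not decrease the length of any vector.*

A periodic function of one variable cannot have slope one everywhere. In three variables, its failure to have slope one along a suitable direction can be confined to a small cube. For $\theta\in\mathbb R^3$, write $\operatorname{dist}(\theta)$ for the distance to $\mathbb Z^3$ in the maximum norm.

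**Lemma 3.6** (A sawtooth with a localized jump)**.** *Let $\nu\ge10$ be an integer and $v=(1,\nu,\nu^2)$. There is a smooth $\mathbb Z^3$-periodic function $b$ with $|\nabla b|\le C\nu^7$, where $C$ is absolute, such that*

$$v\cdot\nabla b(\theta)=1\qquad\text{whenever }\operatorname{dist}(\theta)\ge3/\nu.$$

*Proof.* Every line $s\mapsto\theta+sv$ has a point with $\operatorname{dist}\le1/\nu$. To see this, choose $s$ so that the first coordinate is an integer. Change $s$ by at most $1/(2\nu)$ to make the second an integer, and then by at most $1/(2\nu^2)$ to make the third an integer. Consequently, the line spends time at least $\nu^{-3}$ per unit period in $\{\operatorname{dist}\le2/\nu\}$.

Take a smooth periodic $\Xi$ with values in $[0,1]$, equal to one on that set, zero on $\{\operatorname{dist}\ge3/\nu\}$, and with $|\nabla\Xi|\le C\nu$. The average $\bar\Xi(\theta)=\int_0^1\Xi(\theta+sv)\,ds$ is at least $\nu^{-3}$ and is constant along the lines. Thus $f=1-\Xi/\bar\Xi$ has mean zero along each line, and $|\nabla f|\le C\nu^7$. Set

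$$b(\theta)=\int_0^1s\,f(\theta+sv)\,ds.$$

Integration by parts gives $v\cdot\nabla b=f$. □

*Proof of Proposition 3.1.*

**Step 1: parameters.** Set

$$J=2n^2,\qquad\nu=30J,\qquad\epsilon=\frac1{12dJ\nu^2},$$

and take $v,b$ from Lemma 3.6. With $p$ and $L_0$ from Lemma 3.3, define

$$B_0=1+\frac{32JL_0^5}{\epsilon}\sup|\nabla b|,\qquad m=d\,(B_0+3\sup p).$$

Then $m\le A'\ell^{-1/2}$ for a moderate $A'\ge1$ independent of $\ell$. Fix $\ell=(18d)^{-4}A'^{-2}$. Now $1/\ell$ and $R$ are moderate, and

$$m\ell\le(18d)^{-2}.\tag{3.1}$$

Take $F$ from Lemma 3.3 and apply Lemma 3.4 to $A_0=DF$. Multiply the fields $a_j$ by a cutoff that is supported in $(0,1)^n$ and equals one near $[\frac14,\frac34]^n$.

Let $\eta>0$ be small. It is chosen after all the preceding data, and $O(\eta)$ refers to the limit in which these data are fixed. For $(t,y)\in\mathbb R^3\times\mathbb R^n$ define the phases and the exceptional set

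$$\theta_j(t,y)=\eta^{-j}\big(t/\epsilon+y_{i_j}v\big),\qquad\mathcal B=\bigcup_{j=1}^J\{\operatorname{dist}(\theta_j)\le4/\nu\}.$$

**Step 2: shearing.** Define

$$\Phi_j(t,y)=\big(t,\ y+\eta^j\,b(\theta_j(t,y))\,a_j(y)\big).$$

This map preserves $t$ and $y_{i_j}$, and hence $\theta_j$. In the remaining variables it is a compactly supported, $C^1$-small perturbation of the identity. It is therefore a diffeomorphism, and it preserves $\mathbb R^3\times[0,1]^n$. Its $y$-component has derivatives

$$\partial_y=\mathrm{Id}+(v\cdot\nabla b)(\theta_j)\,a_je_{i_j}^T+O(\eta),\qquad\partial_t=\epsilon^{-1}a_j\,\nabla b(\theta_j)^T.$$

Let $G(t,y)$ be the image under $F$ of the $y$-component of $\Phi_1\circ\dots\circ\Phi_J(t,y)$.

The maps applied before $\Phi_j$ move points by $O(\eta^{j+1})$, so they change $\theta_j$ by $O(\eta)$. If $(t,y)\notin\mathcal B$, then $v\cdot\nabla b=1$ in every factor of the chain rule. If also $y\in[\frac14,\frac34]^n$, it follows that

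$$\partial_yG=A_J(y)+O(\eta),\qquad\|\partial_tG\|\le\epsilon^{-1}\sup|\nabla b|\sum_j|A_{j-1}a_j|+O(\eta).$$

For small $\eta$, at all such points,

$$p(y)|w|\le(1+1/d)\,|\partial_yG\,w|\quad(w\in\mathbb R^n),\qquad\|\partial_tG\|\le B_0.\tag{3.2}$$

**Step 3: collapsing the exceptional set.** Choose a smooth 1-periodic $\beta\ge0$ that vanishes within distance $5/\nu$ of $\mathbb Z$ and satisfies

$$\int_0^1\beta^2=1,\qquad\beta^2\le1+1/J.$$

This is possible because $(1-12/\nu)(1+1/J)\ge1$. The function $\varpi(s)=\int_0^s(\beta^2-1)$ is periodic, and $|\varpi'|\le1$. Applying it componentwise, set

$$\Psi_j(t,y)=\big(t+\epsilon\eta^j\varpi(\theta_j(t,y)),\ y\big),\qquad\Psi_1\circ\dots\circ\Psi_J(t,y)=(\sigma(t,y),y).$$

For $i=1,2,3$, the component $\sigma_i$ depends only on $(t_i,y)$. The chain rule gives $\partial_{t_i}\sigma_i=\beta_i^2$, where

$$\beta_i(t_i,y)=\prod_{j=1}^J\beta\big((\theta_j\circ\Psi_{j+1}\circ\dots\circ\Psi_J)_i\big)$$

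is smooth and nonnegative. It also gives

$$\beta_i^2\le(1+1/J)^J<2.8,\qquad\|\partial_y\sigma\|\le3J\epsilon|v|\le\frac1{2d}.$$

Moreover, $\sigma-t=O(\eta)$. As in Step 2, the maps applied before $\Psi_j$ change $\theta_j$ by $O(\eta)$. For small $\eta$ this yields

$$\beta_1=\beta_2=\beta_3=0\quad\text{in a neighborhood of }\mathcal B.\tag{3.3}$$

Fix $\eta$ from now on.

Take $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to one on $[-1,2]$, and define

$$\sigma_i^r=\sigma_i+r^2t_i+2r\int_0^{t_i}\chi(s)\beta_i(s,y)\,ds,\qquad\Sigma_r(t,y)=(\sigma^r(t,y),y).$$

Then $\partial_{t_i}\sigma_i^r=\beta_i^2+2r\chi\beta_i+r^2\ge r^2$, and this equals $(\beta_i+r)^2$ for $t_i\in[-1,2]$. Hence $\Sigma_r$ is a diffeomorphism. Its derivatives of each positive order are bounded uniformly in $r\le1$, and $\|D\Sigma_r^{-1}\|\le Cr^{-2}$.

For $r\le r_0$, with $r_0$ small, one has

$$\|\partial_t\sigma^r\|\le3,\qquad\|\partial_y\sigma^r\|\le1/d,\qquad\Sigma_r^{-1}(Q)\subset[-1,2]^3\times[\tfrac14,\tfrac34]^n.\tag{3.4}$$

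The inclusion holds because $\sigma_i^r$ is increasing in $t_i$ and is within $1/2$ of $t_i$ at $t_i=-1,2$.

**Step 4: assembling the flow.** Take $\mathrm{sp}$ from Lemma 3.5 with $Z=3m$. On the box $\mathcal Q=[-1,2]^3\times[0,1]^n$ define the embedding

$$\Theta(t,y)=\Big(\big(\mathrm{sp}(m(t_i+1),G_i)\big)_{i=1,2,3},\ G_4,\dots,G_n\Big)\in\mathbb R^6\times\mathbb R^k.$$

By (3.1),

$$|\Theta|\le18\sqrt{m\ell}+R\le R_1:=(1+1/d)R.$$

After a reflection, $\Theta$ preserves orientation and is therefore isotopic to the inclusion of the box. By the isotopy extension theorem [18, Chapter 8], it extends to a diffeomorphism of $\mathbb R^d$ that is joined to the identity by a compactly supported smooth isotopy. Set

$$h_r=\Theta\circ\Sigma_r^{-1},\qquad g_r=\Sigma_r\circ\Theta^{-1}.$$

Let $(t,y)\in\Sigma_r^{-1}(Q)\setminus\mathcal B$, and let $w=(w_t,w_y)$ satisfy $|D\Theta\,w|=1$. Then $|w_t|\le1/m$ and $|DG\,w|\le1$. By (3.2),

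$$p|w_y|\le(1+1/d)(1+B_0/m)\le(1+1/d)^2.$$

By (3.4),

$$p\,|D\Sigma_rw|\le(1+1/d)\,p|w_y|+3p|w_t|\le R_2:=(1+1/d)^4.$$

Thus $p(g_r)\|Dg_r\|\le R_2$ at the point $\Theta(t,y)$.

By (3.3), there is $\zeta_0\in C_c^\infty(\mathbb R^d)$ that equals one near $\mathcal B\cap\mathcal Q$ and is supported where all three $\beta_i$ vanish. Set $\zeta=\zeta_0\circ\Theta^{-1}$. On $\operatorname{supp}\zeta_0$ one has $\det D\Sigma_r=r^6$. Therefore

$$\|\zeta\circ h_r\|_{H^1}^2=\|\zeta_0\circ\Sigma_r^{-1}\|_{H^1}^2\le Cr^6r^{-4},$$

which is property 4. On $\mathcal Q$ one has $(\det D\Sigma_r)^{1/2}=\prod_i(\beta_i+r)$, which gives the derivative bounds in property 2.

Finally, multiply $h_r$ by $\sqrt{R_2/R_1}$ and rescale $\zeta$ accordingly. Properties 2 and 3 then hold with $\rho^2=R_1R_2$, and

$$\omega_d\rho^{2d}\le3^5\,\omega_dR^6\,\frac{2\mathcal V}{\omega_k\ell^3}$$

is moderate.

**Step 5: counting blocks.** Only the depth bound in property 1 remains. Let $r\le r'\le\min\{r_0,(1+c)r\}$. The ratios $\partial_{t_i}\sigma_i^{r'}/\partial_{t_i}\sigma_i^r$ lie in $[1,(1+c)^2]$, and $\|\partial_y\sigma^{r'}-\partial_y\sigma^r\|\le Cc$. Multiplying the block-triangular matrices gives

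$$\|D\Sigma_{r'}(D\Sigma_r)^{-1}-\mathrm{Id}\|\le Cc.$$

For a small fixed $c$, the map $\Sigma_{r'}\circ\Sigma_r^{-1}$ is thus a block. So $\Sigma_{r_0}\circ\Sigma_r^{-1}$ consists of $O(\log(1/r))$ blocks.

The maps $\Sigma_{r_0}^{-1}$ and $\Theta$ consist of finitely many blocks. Indeed, one subdivides the path $(1-s)\,\mathrm{id}+s\Sigma_{r_0}$, whose inverses have bounded derivative, and the isotopy of Step 4. A dilation by a factor $\tau$ takes $O(1+|\log\tau|)$ blocks. □

### 3.3 Convergence analysis

*Proof of Theorem 3.1.* Take the objects of Proposition 3.1 and set

$$r=\hbar^{M+2d+2},\qquad h=\hbar^{-1/2}h_r,\qquad\mathcal N=\{\alpha:|\alpha|\le(1+1/d)\rho^2/\hbar\}.$$

The flow has depth $O(\log(1/\hbar))$. By (2.1) and (2.2),

$$\lim_{\hbar\to0}\frac{|\mathcal N|}{K}=\frac{(1+1/d)^d\rho^{2d}(2\pi)^d}{d!\,\omega_d}\le3\pi d\,\omega_d\rho^{2d},$$

which is moderate.

Consider a wave $f=\chi_\iota e^{\mathrm i\xi\cdot x/\hbar}$, $|\xi|\le p_\iota$, from Lemma 3.2. Split it as

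$$f=(\zeta\circ h_r)f+U_{h_r}u,\qquad u=(1-\zeta)\,(\chi_\iota\circ g_r)\,|\det Dg_r|^{1/2}\,e^{\mathrm i\xi\cdot g_r/\hbar}.$$

By property 4, the first term has $\|\cdot\|_H$-norm at most $Cr/\hbar$.

On the support of $u$, properties 2 and 3 give

$$|q|^2+|\nabla(\xi\cdot g_r)|^2\le2\rho^2.$$

The amplitude and the phase of $u$ have uniformly bounded derivatives. Apply Lemma 3.1 with $W(q)=|q|^2$ and $\mu_0=2(1+1/d)\rho^2$, and put $u'=\mathbf 1_{(\mu_0,\infty)}(H_W)u$. The eigenfunctions of $H_W$ are $\gamma_\alpha(q/\sqrt\hbar)$, with eigenvalues $\hbar(2|\alpha|+d)$. Hence $U_{h_r}(u-u')$ lies in the complex span of $X(h,\mathcal N)$.

All the norms $\|H_W^su'\|$ are $O(\hbar^\infty)$. Expressing $q_i$ and $\hbar\partial_i$ by ladder operators shows that $\|\nabla u'\|$ and $\|(1+|q|)^su'\|$ are $O(\hbar^\infty)$ as well. By property 1 and the polynomial bound on $V$, there is an $s$ with

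$$\|U_{h_r}u'\|_H\le Cr^{-C}\big(\|\nabla u'\|+\|(1+|q|)^su'\|\big)=O(\hbar^\infty).$$

So every wave $f$ is within $Cr/\hbar$ of the complexified trial space. Integrating in Lemma 3.2 and taking real parts, one finds $f_j\in X(h,\mathcal N)$ with

$$\|\psi_j-f_j\|_H\le C\hbar^{-d-1}r=C\hbar^{M+d+1}.$$

Extend $\psi_j\mapsto f_j$ linearly. A unit vector $\psi\in\operatorname{span}(\psi_1,\dots,\psi_j)$ is sent to $\psi+w$ with

$$\|w\|_H\le C\sqrt K\,\hbar^{M+d+1}\le C\hbar^{M+1}.$$

In particular, the map is injective. Since $\|H\psi\|\le C$, the Rayleigh quotient of $\psi+w$ is at most $E_j+C\hbar^{M+1}$. The min-max principle gives $\tilde E_j\le E_j+\hbar^M$ for small $\hbar$. □

## 4 Exponential scaling at bounded distortion

No normalization is imposed in this section. The obstruction is measured by the largest phase that a classically allowed wave can accumulate from the boundary of $\Omega$ inwards.

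**Definition 4.1** (Critical ratio)**.** Set

$$S=\sup\{\max\varphi:\ \varphi\in C_c^\infty(\Omega),\ |\nabla\varphi|^2<E-V\text{ on }\Omega\},$$

$$\kappa_*=\frac{(4S)^d}{d!\,\omega_d\int(E-V)_+^{d/2}}.$$

**Theorem 4.1** (Lower bound on the training loss)**.** *Let $V,E$ satisfy Assumption 2.1 and let $0<\kappa<\kappa_*$. There is $c>0$ such that the following holds for every $M$ and all $\hbar$ below a threshold depending only on $d,V,E,\kappa,M$. For every $C^1$ diffeomorphism $h$ and every polyad set with $|\mathcal N|\le\kappa K$,*

$$\frac1K\sum_{j=1}^K(\tilde E_j-E_j)\ge c\,L(h)^{-d}-\hbar^M.$$

*Proof.* Assume $\tilde E_K<\infty$, since otherwise there is nothing to prove. The unit cubes based at the points of $\mathcal N$ cover a simplex, so $|\mathcal N|\ge\prod_iN_i/d!$. By (2.1) there is a fixed $S'<S$ such that, for small $\hbar$, some $N_i$ satisfies

$$N_i\le\frac{2S'}{\pi\hbar}.\tag{4.1}$$

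Choose $\varphi$ as in Definition 4.1 with $\max\varphi=S'+4\delta$, $\delta>0$. Fix a closed ball of center $x_0$ and radius $\rho_0$ on which $\varphi\ge S'+3\delta$. Take $a\in C_c^\infty(\Omega;[0,1])$ equal to one on $\operatorname{supp}\varphi$. There are $\xi_0>0$ and $E'<E$ such that, for $|\xi|\le\xi_0$,

$$|\xi\cdot x|\le\delta,\qquad|\nabla\varphi+\xi|^2+V<E'\qquad\text{on }\operatorname{supp}a.$$

For these $\xi$ set

$$u_\xi=a\cos\big((\varphi+\xi\cdot x)/\hbar\big).$$

**Step 1: the waves $u_\xi$ are not resolved.** Every $f\in X(h,\mathcal N)$ is a positive function times $P\circ h$, where $P$ is a polynomial of degree at most $N_i$ in the variable $q_i$. This description survives multiplication of $h$ by a constant. So I may assume that $\|(Dh)^{-1}\|\le1$ and $\|Dh\|\le L(h)$ on $\Omega$.

Put $g=h^{-1}$. It maps the ball of center $h(x_0)$ and radius $\rho_0$ into the ball fixed above. Consider a line parallel to the $q_i$-axis through a point of the former ball, and on it the maximal segment around this point on which $\varphi\circ g>0$. Along this segment $a\circ g=1$. The function $(\varphi+\xi\cdot x)\circ g$ has derivative at most $\sqrt{E-\min V}$. It rises from at most $\delta$ to at least $S'+2\delta$, and then returns to at most $\delta$.

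The number $N_0$ of integers $l$ with

$$\hbar\,[l\pi-\pi/3,\ l\pi+\pi/3]\subset(\delta,S'+2\delta)$$

is at least $(S'+\delta)/(\pi\hbar)-2$. Each of these ranges is crossed on the way up and on the way down. Hence the segment contains $2N_0-1$ disjoint intervals, each of length at least $c\hbar$, on which $|u_\xi\circ g|\ge\frac12$ and the signs of $u_\xi\circ g$ alternate.

Suppose that $(u_\xi\circ g)P\le0$ throughout exactly $N'$ of these intervals. Each of the others contains a point where $P$ has the sign of $u_\xi\circ g$. So $P$ changes sign at least $2N_0-2-2N'$ times on the line, and (4.1) gives

$$N'\ge\frac{\delta}{\pi\hbar}-3.$$

These $N'$ intervals have total length at least a fixed $c>0$. By Fubini's theorem, $|u_\xi-f|\circ g\ge\frac12$ on a subset of $h(\Omega)$ of measure at least $c$. Since $|\det Dh|\le L(h)^d$ on $\Omega$,

$$\|u_\xi-f\|^2\ge c\,L(h)^{-d}\qquad\text{for all }f\in X(h,\mathcal N),\ |\xi|\le\xi_0.\tag{4.2}$$

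**Step 2: from waves to eigenvalues.** Let $\Pi$ be the orthogonal projection onto the first $K$ Ritz vectors, and let $\Pi'=\mathbf 1_{(-\infty,E']}(H)$. Lemma 3.1 gives $\|u_\xi-\Pi'u_\xi\|=O(\hbar^\infty)$, independently of $h$. With (4.2),

$$\|(1-\Pi)\Pi'u_\xi\|^2\ge c\,L(h)^{-d}-O(\hbar^\infty).$$

Plancherel's theorem gives $\int|\langle f,u_\xi\rangle|^2d\xi\le(2\pi\hbar)^d\|f\|^2$ for real $f$. Expand the left-hand side above in a real orthonormal basis and integrate over $|\xi|\le\xi_0$. This bounds the Hilbert–Schmidt norm of $(1-\Pi)\Pi'$ from below:

$$(2\pi\hbar)^d\sum_{E_j\le E'}\|(1-\Pi)\psi_j\|^2\ge c\,L(h)^{-d}-O(\hbar^\infty).\tag{4.3}$$

Every $f$ in the form domain satisfies

$$\langle f,(H-E)f\rangle\ge\sum_{j\le K}(E_j-E)|\langle\psi_j,f\rangle|^2.$$

Summing over the first $K$ Ritz vectors yields

$$\sum_{j\le K}(\tilde E_j-E_j)\ge\sum_{j\le K}(E-E_j)\|(1-\Pi)\psi_j\|^2\ge(E-E')\sum_{E_j\le E'}\|(1-\Pi)\psi_j\|^2.$$

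The claim follows from (4.3) and (2.1). □

> **Remark 4.1.** [On the role of the exceptional set] Step 1 also shows that $\sup|u_\xi-f|\ge\frac12$ for every trial function $f$, however large the distortion. Below the critical ratio, no flow approximates these waves uniformly. Theorem 3.1 is possible because the energy norm tolerates large errors on sets of small capacity.

**Corollary 4.1** (Exponential separation)**.** *Let $V(x)=-\operatorname{sech}^2|x|$ on $\mathbb R^d$ and $E=-1/100$. Fix $d$ and $M\ge1$, and let $\hbar\to0$.*

1. *Flows of depth $O(\log(1/\hbar))$ give all $K$ eigenvalues to accuracy $\hbar^M$ with at most $(5d)^{C_0}K$ Hermite functions.*
2. *Consider polyad sets with $|\mathcal N|\le\frac1{2d}(5/4)^dK$. The mean error stays bounded away from zero for flows of bounded depth, and for every fixed diffeomorphism followed by arbitrary dilations. A flow in $\mathfrak H_T$ with mean error at most $\hbar^M$ has*
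$$T\ge\frac{M}{d\log3}\log\frac1\hbar-O(1).$$

*For all sufficiently large $d$, the basis size in part 1 is below the one in part 2, so that logarithmic depth is both sufficient and necessary.*

*Proof.* The allowed region has diameter less than $6$, and $|\nabla V|\le4/(3\sqrt3)$. Thus $\Lambda<5$, and part 1 follows from Theorem 3.1.

Put $p(s)=(\operatorname{sech}^2s-1/100)_+^{1/2}$. Radial test functions give

$$S\ge S_0:=\int_0^\infty p(s)\,ds=\frac{9\pi}{20},$$

where the integral is evaluated by the substitution $u=\tanh s$. Since $\cosh s\ge1+s^2/2\ge\sqrt2\,s$, one has $sp(s)\le2^{-1/2}$. Hence

$$\int(E-V)_+^{d/2}=d\,\omega_d\int_0^\infty(sp)^{d-1}p\,ds\le d\,\omega_d\,2^{-(d-1)/2}S_0.$$

By (2.2) and $\sqrt2S_0<2$,

$$\kappa_*\ge\frac{(9\sqrt2/10)^d}{\sqrt2\,dS_0}>\frac{(5/4)^d}{2d}.$$

Part 2 follows from Theorem 4.1 and $L(h)\le3^T$. □

## 5 Summary and outlook

In the semiclassical limit, one normalizing flow suffices to compute all bound states below a given energy with $(d\Lambda)^{C_0}$ Hermite functions per state (Theorem 3.1). Flows of bounded distortion can require exponentially many (Theorem 4.1 and Corollary 4.1). The constraint responsible for this gap is thus a bi-Lipschitz bound that stays fixed while the accuracy increases.

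The results have clear limits. The exponent $C_0$ is large and has not been optimized. The construction uses about $2d^2$ separated length scales, so the threshold $\hbar_0$ is extremely small, and the constant $C_1$ is not controlled in $d$. The blocks are general smooth maps, and I make no claim about the width of networks that represent them or about whether training finds them. The kinetic energy is the flat Laplacian.

Two questions remain open. Must the number of basis functions per eigenvalue grow with $d$ at all? Can a polynomial bound be reached already when $1/\hbar$ is polynomial in $d$?

## Supplementary material

*Proof of Lemma 3.1.* Put

$$Z_\mu=|\nabla\varphi|^2+W-\mu,\qquad\mathcal D=2\mathrm i\nabla\varphi\cdot\nabla+\mathrm i\Delta\varphi+\hbar\Delta.$$

Direct differentiation gives

$$ae^{\mathrm i\varphi/\hbar}=(H_W-\mu)\big(Z_\mu^{-1}a\,e^{\mathrm i\varphi/\hbar}\big)+\hbar\,\mathcal D(Z_\mu^{-1}a)\,e^{\mathrm i\varphi/\hbar}.\tag{S.1}$$

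For $\mu\ge\mu_0$, the two new amplitudes satisfy the hypotheses of the lemma, uniformly in $\mu$. On the range of $\mathbf 1_{[\mu,\mu+\hbar]}(H_W)$, the operator $H_W-\mu$ has norm at most $\hbar$. Induction therefore gives $\|\mathbf 1_{[\mu,\mu+\hbar]}(H_W)u\|=O(\hbar^\infty)$ uniformly.

The interval $[\mu_0,1/\hbar]$ is covered by $O(\hbar^{-2})$ such intervals. For the remaining spectrum and any integer $M$,

$$\|H_W^s\mathbf 1_{(1/\hbar,\infty)}(H_W)u\|\le\hbar^M\|H_W^{s+M}u\|=O(\hbar^M).\qquad\square$$

*Proof of Lemma 3.2.* Choose real $\chi_\iota$ with $\sum_\iota\chi_\iota^2=1$ near $\{V\le E\}$, and with supports so small that $p_\iota^2>E-V$ on $\operatorname{supp}\chi_\iota$.

Let $\chi$ be any smooth function that is constant outside a compact set and whose support avoids $\{V\le E\}$. Then

$$\hbar^2\|\nabla(\chi\psi_j)\|^2+\int(V-E_j)\chi^2\psi_j^2=\hbar^2\|\psi_j\nabla\chi\|^2,$$

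and $V-E_j\ge c$ on $\operatorname{supp}\chi$. Iterating over nested cutoffs gives $\|\chi\psi_j\|=O(\hbar^\infty)$. The identity then gives the same bound for $\|\chi\psi_j\|_H$. This applies to $\chi=1-\sum_\iota\chi_\iota^2$.

Now write $\chi_\iota\psi_j=\int c_{j\iota}(\xi)e^{\mathrm i\xi\cdot x/\hbar}d\xi$ by Fourier inversion. Clearly $|c_{j\iota}|\le C\hbar^{-d}$. For $|\xi|\ge p_\iota$ use (S.1) with $W=V$, $\mu=E_j$ and $\varphi=-\xi\cdot x$. Here $Z_\mu\ge c(1+|\xi|)^2$ on $\operatorname{supp}\chi_\iota$, and the first term of (S.1) is orthogonal to $\psi_j$. Iterating $M$ times gives

$$|c_{j\iota}(\xi)|\le C_M\hbar^{M-d}(1+|\xi|)^{-M}.$$

After multiplication by $\chi_\iota$, these frequencies contribute $O(\hbar^\infty)$ in $\|\cdot\|_H$. □

*Proof of Lemma 3.3.* **The majorant.** Let

$$p_0(y)^2=\max\{1,\ \max_z(E-V(z,y))_+\}.$$

This function is $\lambda$-Lipschitz and at most $\lambda$. If $p_0(y)>1$, then $E-V\ge(1-1/d)p_0^2$ on a $z$-ball of radius $1/(d\lambda)$. Since $(1-1/d)^{d/2}\ge\frac12$, this gives

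$$\int(E-V)_+^{d/2}dz\ge(d\lambda)^{-3}p_0^d.$$

Hence $\int_{[0,1]^n}p_0^n\le1+(d\lambda)^3$.

Define $p^2$ by mollifying $p_0^2$ with error at most $1/(2d)$ and adding $1/d$. Then $p_0^2<p^2\le(1+2/d)p_0^2$ and $|\nabla\log p^n|\le d\lambda$. So $\mathcal V=\int_{[0,1]^n}p^n\ge1$ is moderate.

**Transport to the cube.** I use the Knothe–Rosenblatt map [19]. Let $\varrho_i(y_1,\dots,y_i)$ be the integral of $p^n$ over the later variables in $[0,1]$, so that $\varrho_0=\mathcal V$. Set

$$u_i(y)=\varrho_{i-1}^{-1}\int_0^{y_i}\varrho_i(y_1,\dots,y_{i-1},s)\,ds.$$

Then $u$ is a triangular diffeomorphism of the cube, and $\det Du=p^n/\mathcal V$. From $|\partial_j\log\varrho_i|\le d\lambda$ one obtains $|\partial_ju_i|\le2d\lambda$ for $j<i$, and $\partial_iu_i=\varrho_i/\varrho_{i-1}\le3d\lambda$. Thus $\|Du\|$ is moderate.

**Transport to the ball.** Map $[0,1]^k$ affinely onto $[\frac1{4k},1-\frac1{4k}]^k$, and apply the standard Gaussian quantile function in each coordinate. This map has derivative at most $8k$. Its Jacobian is at least $1/(2\phi(s))$, where $\phi$ is the Gaussian density at the image point $s\in\mathbb R^k$.

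Next apply $s\mapsto\tau(|s|)\,s/|s|$, where $\tau(t)^k=\int_{|s|<t}\phi$. This is a diffeomorphism onto the open unit ball, with Jacobian $\omega_k\phi(s)$. The quantity $(\tau(t)/t)^k$ is $\omega_k$ times the mean of $\phi$ over the ball of radius $t$. It is a smooth decreasing function of $t^2$ bounded by one. Hence $0<\tau'\le\tau/t\le1$, and this map is 1-Lipschitz.

The composition $\Gamma$ of the two maps has $\det D\Gamma\ge\omega_k/2$ and $\|D\Gamma\|\le8k$. Set

$$F=\big(\ell u_1,\ \ell u_2,\ \ell u_3,\ R\,\Gamma(u_4,\dots,u_n)\big).$$

Then $\det DF\ge\ell^3R^k\omega_kp^n/(2\mathcal V)=p^n$. Finally, $k\ge30$ gives $R\le2\mathcal V\sqrt k\,\ell^{-1/10}$, which proves the remaining bounds. □

*Proof of Lemma 3.4.* Each allowed step adds to one column a linear combination of the others. Gram–Schmidt orthogonalization without normalization takes $n-1$ such steps. They depend smoothly on the point, and each changes a column by at most $L_0$. The resulting orthogonal columns have lengths $c_i\le L_0$ with $\prod_ic_i=\det A_0\ge1$. In particular $c_i\ge L_0^{1-n}$.

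For each pair $i<l$ in turn, multiply column $i$ by $\tau=(c_l/c_i)^{1/n}\in[1/L_0,L_0]$ and column $l$ by $1/\tau$. After each such operation, all column lengths are weighted geometric means of the $c_i$, and hence at most $L_0$. At the end they all equal $(\det A_0)^{1/n}$. Each operation consists of four allowed steps, because

$$\begin{pmatrix}\tau&0\\0&1/\tau\end{pmatrix}=\begin{pmatrix}1&0\\-1/\tau&1\end{pmatrix}\begin{pmatrix}1&\tau-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&1/\tau-1\\0&1\end{pmatrix}.$$

Each factor has norm at most $2L_0$. So the intermediate matrices have norm at most $16L_0^5$, and $|A_{j-1}a_j|=\|A_j-A_{j-1}\|\le32L_0^5$. There are fewer than $2n^2$ steps in total, and the list is completed by steps with $a_j=0$. □

*Proof of Lemma 3.5.* Put $Y=\sqrt{Z\ell}$ and, in complex notation,

$$\mathrm{sp}(s,u)=2\,(Y+u+\ell s/Y)\,e^{\mathrm is/Y}.$$

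Its modulus lies between $2Y$ and $6Y$. Two points with the same image satisfy $s-s'\in2\pi Y\mathbb Z$, and then $u'-u=\ell(s-s')/Y\in2\pi\ell\mathbb Z$. So they coincide.

The image of a tangent vector $(w_s,w_u)$ has radial component $2(w_u+\ell w_s/Y)$ and angular component of modulus at least $2|w_s|$. Since $\ell\le Y$, its length is at least $|(w_s,w_u)|$. □

## Bibliography

[1] F. Gygi, "Electronic-structure calculations in adaptive coordinates", *Phys. Rev. B* **48**, 11692 (1993).

[2] Z. Shi, J. Zhao, T. Li, S. G. Dale, M. Lin, G. Vignale, and K. Kawaguchi, "Flow distorted plane waves", arXiv: 2612.47930.

[3] E. Fattal, R. Baer, and R. Kosloff, "Phase space approach for optimizing grid representations: The mapped Fourier method", *Phys. Rev. E* **53**, 1217 (1996).

[4] K. Cranmer, S. Golkar, and D. Pappadopulo, "Inferring the quantum density matrix with machine learning" (2019), arXiv: 1904.05903.

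[5] Y. Saleh, *Spectral and active learning for enhanced and computationally scalable quantum molecular dynamics*, Dissertation, Universität Hamburg, 2023.

[6] Y. Saleh, Á. Fernández Corral, E. Vogt, A. Iske, J. Küpper, and A. Yachmenev, "Computing excited states of molecules using normalizing flows", *J. Chem. Theory Comput.* **21**, 5221–5229 (2025).

[7] Y. Saleh, "Convergence theory for Hermite approximations under adaptive coordinate transformations" (2026), arXiv: 2604.16975.

[8] B. Poirier and A. Salam, *J. Chem. Phys.* **121**, 1690 (2004).

[9] A. Shimshovitz and D. J. Tannor, "Phase space approach to solving the time-independent Schrödinger equation" (2012), arXiv: 1201.2299.

[10] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[11] P. Goldstein, Z. Grochulska, and P. Hajłasz, "Constructing diffeomorphisms and homeomorphisms with prescribed derivative" (2023), arXiv: 2312.13078.

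[12] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains", *J. Funct. Anal.* **18**, 27–59 (1975).

[13] M. Gromov and L. Guth, "Generalizations of the Kolmogorov–Barzdin embedding estimates", *Duke Math. J.* **161**, 2549–2603 (2012).

[14] P. L. Bartlett, S. N. Evans, and P. M. Long, "Representing smooth functions as compositions of near-identity functions with implications for deep network optimization" (2018), arXiv: 1804.05012.

[15] M. Telgarsky, "Benefits of depth in neural networks", *Conference on Learning Theory*, PMLR, 2016.

[16] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, 1978.

[17] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, "Invertible residual networks", *International Conference on Machine Learning*, PMLR, 2019, 573–582.

[18] M. W. Hirsch, *Differential Topology*, Springer, 1976.

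[19] M. Rosenblatt, "Remarks on a multivariate transformation", *Ann. Math. Statist.* **23**, 470–472 (1952); H. Knothe, "Contributions to the theory of convex bodies", *Michigan Math. J.* **4**, 39–52 (1957).
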